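# A Sharp Noise Threshold for Estimating the SEIR Epidemic Curve on Arbitrary Contact Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Contact networks are collected in order to predict disease spread, but they are recorded with false and missing edges. We determine when prediction is possible with no model for the true network. We consider an SEIR epidemic with known parameters, started from a fixed random fraction of $n$ individuals, and noise of known law that is independent across vertex pairs. We impose scale conditions on transmission that hold for every fixed disease. The expected epidemic curve, including its final value, can then be estimated consistently over all networks if and only if a Fisher-information noise index $\Lambda$ is $o(\log n)$. An explicit estimator has error $O(n^{-c/\Lambda})$ at each time. For a fixed disease, the order of this exponent is optimal once $\Lambda$ exceeds a constant.

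In particular, take a fixed disease and Type I and II error rates whose sum stays below a constant less than one. One observed network suffices exactly when the Type I rate is $o(n^{-1}\log^3 n)$. With three replicates and edge density at most one half, the error rates need not be known.

**Keywords:** Epidemic curve; Noisy network; Minimax estimation; Poisson smoothing.

## 1 Introduction

The main outputs of an epidemic model are the fraction of the population infected by each date and the fraction infected eventually. We call these the epidemic curve and the attack rate. In network-based models they depend on the whole contact structure. Summaries such as the branching factor $\kappa=\sum_i d_i^2/\sum_i d_i$ describe early spread in a configuration model, but networks with the same $\kappa$ can have very different epidemics.

The contact structure is itself measured with error. Balachandran et al. (2017) studied how independent edge errors propagate to subgraph counts. Chang et al. (2022) gave moment estimators of subgraph densities, using three replicates when the error rates are unknown. They also singled out summaries based on shortest paths as likely to be harder. Li et al. (2020), our starting point, asked what this noise does to our knowledge of an epidemic. They found the bias and variance of the observed branching factor and proposed a corrected estimator. Recent work treats central nodes (Shen and Kolaczyk, 2026) and dynamic networks (MacDonald and Kolaczyk, 2026).

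Two other lines of work address the epidemic itself. One simulates the disease on surrogate networks built from incomplete data, with empirical validation (Génois et al., 2015; Mastrandrea and Barrat, 2016). The other proves that epidemics are determined by local structure, under expansion (Alimohammadi et al., 2021) or with a positive fraction of initial infectives (see Milewska et al., 2025). These locality results use error-free neighborhoods. Under edge noise, almost every observed neighborhood may be wrong.

We give a necessary and sufficient condition for estimating the expected epidemic curve over all true networks, under independent noise of known law and Assumptions 2 and 3 below. For a fixed disease, and noise above a constant level, we also find the order of the minimax exponent. No bound on degrees or clustering is needed. Estimation remains possible when false edges outnumber true ones by a diverging factor.

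Our methods build on work outside epidemiology. Poisson smoothing of an unbiased series is due to Orlitsky et al. (2016). Klusowski and Wu (2020) used smoothing to count components of chordal graphs under vertex sampling. Our complex-analytic argument follows ideas from population recovery (Moitra and Saks, 2013; Polyanskiy et al., 2017). That problem resembles estimating the fraction of isolated vertices, and the cube root in its sample complexity has the same origin as our $\log^3 n$. It concerns a linear functional of independent samples. An epidemic instead depends on overlapping shortest paths, and one hub may lie on almost all of them. The main new ingredient is a bound on the influence of any single vertex pair that is uniform over networks and times.

Section 2 sets out the models, and Section 3 states the risk bounds. Section 4 constructs the estimator and treats unknown error rates. Section 5 discusses scope. Proofs are in Appendices A–E.

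## 2 Background

### 2.1 Noise model

Let $G$ be an unknown simple graph on $n$ known vertices. For a vertex pair $e$, let $A_e=1$ if $e$ is an edge and $A_e=0$ otherwise.

**Assumption 1 (Independent noise).** We observe independent variables $Y_e$, one for each pair, with law $Q_0$ if $A_e=0$ and $Q_1$ if $A_e=1$.

The laws may depend on $n$, and they are known except in Section 4.2. Our main example is the model of Li et al. (2020), which we call the *flip model*. There $Y_e=(\tilde A^{(1)}_e,\dots,\tilde A^{(J)}_e)$ consists of $J$ independent binary replicates. Each reports a non-edge as an edge with probability $\alpha$ and misses an edge with probability $\beta$. We write $\phi=1-\alpha-\beta$ and assume $\phi>0$.

Let $q_0,q_1$ be densities of $Q_0,Q_1$. For $0<\delta<1$, put $q_\delta=(1-\delta)q_0+\delta q_1$ and
$$I(\delta)=\int\frac{(q_1-q_0)^2}{q_\delta}.$$
This is the Fisher information in one pair about the edge density $\delta$. It is finite and continuous on $(0,1)$.

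### 2.2 The epidemic curve in network-based epidemic models

The vertices have i.i.d. pairs $(L_u,D_u)$ of latent and infectious periods, with any known law. An infectious vertex contacts each neighbor at a known rate $\theta$. Put
$$\mu_u(s)=1-\exp\big(-\theta\min\{(s-L_u)_+,D_u\}\big),\qquad \bar\mu(s)=\mathbb E\mu_u(s).$$
Let $\tau_{uw}\in(0,\infty]$ be the delay from the infection of $u$ to its first infectious contact with $w$. Given the periods, the delays are independent over ordered pairs, and
$$\mathbb P(\tau_{uw}\le s\mid\text{periods})=A_{uw}\,\mu_u(s).\tag{2.1}$$
Throughout, a statement that a delay or distance is at most $s$ includes that it is finite, even when $s=\infty$.

At time zero, each vertex is infected independently with known probability $\rho$. We call these vertices seeds. Let $B_t(v)$ be the set of vertices with a path to $v$ of total delay at most $t$, including $v$ itself. This is a time-limited version of the susceptibility set (Ball and Neal, 2002). Vertex $v$ is infected by time $t$ exactly when $B_t(v)$ contains a seed.

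**Definition 1.** The *epidemic curve* is
$$Z_t(G)=1-\frac1n\sum_v\mathbb E(1-\rho)^{|B_t(v)|},\qquad 0\le t\le\infty.$$
The *attack rate* is $Z_\infty(G)$.

**Assumption 2 (Transmission scale).** For some $p,c_0\in(0,1]$, we have $\mu_u(\infty)\le p$ almost surely, $\bar\mu(1)\ge c_0p$, and $\theta\le p/c_0$.

**Assumption 3 (Large graphs).** $n\to\infty$ and $np\ge\log^3n$, while $c_0$ and $\rho\in(0,1)$ are fixed.

**Remark 1.** By a *fixed disease* we mean that $\theta$ and the law of the periods do not depend on $n$, and $\bar\mu(\infty)>0$. After a choice of time unit, Assumption 2 then holds with $p=1$. This includes the Markov SEIR model. The assumptions also allow $\theta\to0$, with $p\asymp\theta$, when the law of the periods is fixed and the infectious period is bounded.

**Definition 2.** The *noise index* $\Lambda$ is the smallest $\lambda\in[1,\log n]$ such that
$$\lambda^3\,I\Big(\frac{\lambda^2}{np}\Big)\ge np^2.\tag{2.2}$$
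If there is no such $\lambda$, we set $\Lambda=\log n$.

All results are for sufficiently large $n$. Positive constants $c,C$ depend only on $\rho$, $c_0$ and other quantities declared fixed.

## 3 Minimax risk for the epidemic curve

We first treat arbitrary noise laws and then specialize to the flip model. Define
$$\mathcal R_n=\inf_{\hat Z}\ \sup_G\ \sup_{0\le t\le\infty}\mathbb E|\hat Z_t-Z_t(G)|,$$
where $G$ ranges over all simple graphs on $n$ vertices.

### 3.1 Arbitrary noise

**Theorem 1 (Upper bound).** Under Assumptions 1–3, $\mathcal R_n\le Cn^{-c/\Lambda}$.

**Theorem 2 (Lower bounds).** Suppose Assumptions 1–3 hold.

(i) Fix $\eta\in(0,1]$. If $\Lambda\ge\eta\log n$, then $\mathcal R_n\ge c$.

(ii) Fix $p_0>0$. There is a constant $C$ such that, if $p\ge p_0$ and $\Lambda\ge4C$, then $\mathcal R_n\ge n^{-C/\Lambda}/40$.

Both bounds hold for the attack rate alone, and over graphs of maximum degree at most $5p^{-1}\log^2n$.

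Together these give the main result.

**Corollary 1 (Threshold and rate).** Under Assumptions 1–3,
$$\mathcal R_n\to0\quad\text{if and only if}\quad\Lambda=o(\log n).$$
For a fixed disease and $\Lambda$ above a sufficiently large constant,
$$c\,n^{-C/\Lambda}\le\mathcal R_n\le C\,n^{-c/\Lambda}.$$

Some lower limit on the noise is needed for the rate, since error-free data give zero risk.

### 3.2 Type I and Type II errors

**Corollary 2 (Flip model).** Suppose Assumptions 2 and 3 hold.

(i) If $J=1$ and $\alpha\le1/2$, then
$$\Lambda\asymp\min\Big\{\log n,\ 1+\frac p\phi+\Big(\frac{np^2\alpha}{\phi^2}\Big)^{1/3}\Big\}.$$
Hence $\mathcal R_n\to0$ if and only if $p/\phi=o(\log n)$ and $np^2\alpha/\phi^2=o(\log^3n)$.

(ii) Fix $J\ge1$ and $\phi_0>0$. If $\phi\ge\phi_0$, then
$$\Lambda\asymp\min\{\log n,\ 1+(np^2\alpha^J)^{1/3}\}.$$
Hence $\mathcal R_n\to0$ if and only if $np^2\alpha^J=o(\log^3n)$.

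In a sparse network, $n\alpha$ is roughly the number of false contacts per person. For a fixed disease, one observation and $\phi\ge\phi_0$, we obtain the following.

| $n\alpha$ | Minimax risk |
|---|---|
| bounded | $O(n^{-c})$ |
| of order $\log n$ | $\exp\{-\Theta(\log^{2/3}n)\}$ |
| of order $\log^3n$ or more | bounded away from zero |

The second row is the noise level of the sparse regime of Li et al. (2020), with constant $\beta$. Their dense regime has $n\alpha\asymp n^{a}$ with $0<a<1$. At that noise level, $J$ replicates suffice for a fixed disease exactly when $J\ge1/(1-a)$. If instead $p\asymp n^{-a}$, one observation gives a polynomial rate.

## 4 Estimator for the true epidemic curve

### 4.1 Known noise

For symmetric weights $\xi_e\in[0,1/p]$, define a weighted epidemic by replacing $A_{uw}$ with $\xi_{uw}$ in (2.1). Write $\mathbb E_\xi$ and $Z_t(\xi)$ accordingly. For an integer $K$, let
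$$F(\xi)=\frac1n\sum_v\mathbb E_\xi\Big[(1-\rho)^{|B_t(v)|}\,\mathbf 1\{|B_t(v)|\le K\}\Big].$$
This is a multilinear polynomial in the weights, given explicitly in (A.2). Let $f_j$ be its homogeneous part of degree $j$.

If the $X_e$ are independent and unbiased for the $A_e$, then $F(X)$ is unbiased for $F(A)$. We damp its high-degree terms to control the variance. Put $\Gamma=5000/c_0^3$.

> **Algorithm 1** (Smoothed moment estimator)
>
> **Input:** edge estimates $(X_e)$, a noise level $\lambda\ge1$, a time $t$.
>
> 1. Set $K=\big\lfloor\log n/\{400(\lambda+\log\Gamma)\}\big\rfloor$.
> 2. Compute $\hat F=\sum_{j\ge0}\mathbb P\{\mathrm{Poisson}(12K)\ge j+K\}\,f_j(X)$.
>
> **Output:** $\hat Z_t=1-\hat F$, truncated to $[0,1]$.

Only two moments of the edge estimates matter.

**Theorem 3.** Suppose Assumption 2 holds. Let the $X_e$ be independent, with means $x_e\in[0,1]$ and variances
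$$\sigma_e^2\le\frac{\lambda x_e}{p}+\frac{\lambda^3}{np^2}.\tag{4.1}$$
Then, for every $t\in[0,\infty]$, Algorithm 1 satisfies
$$\mathbb E|\hat Z_t-Z_t(x)|\le2e^{-\rho K}+n^{-1/4}.$$

To obtain Theorem 1 when $\Lambda<\log n$, we take $\lambda=2\Lambda$ and
$$X_e=\delta_0+\frac{q_1(Y_e)-q_0(Y_e)}{I(\delta_0)\,q_{\delta_0}(Y_e)},\qquad\delta_0=\frac{\Lambda^2}{np}.\tag{4.2}$$
In the flip model with $J=1$, this is $(\tilde A_e-\alpha)/\phi$.

**Remark 2.** Each $f_j$ is a linear combination of counts of connected subgraphs with $j$ edges. Thus $f_1(X)$ and $f_2(X)$ are multiples of the edge and two-star estimators from which Li et al. (2020) form $\hat\kappa$. Algorithm 1 continues that expansion to all orders.

### 4.2 Unknown error rates

**Theorem 4.** Fix $J\ge3$ and $\phi_0>0$, and suppose Assumptions 2 and 3 hold. In the flip model there is an estimator, not depending on $\alpha$ or $\beta$, such that
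$$\sup_{0\le t\le\infty}\mathbb E|\hat Z_t-Z_t(G)|\le Cn^{-c/\Lambda}$$
whenever $\phi\ge\phi_0$ and $G$ has edge density at most $1/2$.

The graphs in Theorem 2 have edge density tending to zero. So within this class, not knowing the error rates changes neither the threshold nor the order of the exponent in Corollary 1.

**Remark 3.** For a fixed disease and $\phi_0\le1/2$, two replicates are not enough. Compare two Erdős–Rényi graphs:

- edge probability $4/n$, observed with $(\alpha,\beta)=(0,1/2)$;
- edge probability $(n-4)/\{n(n-3)\}$, observed with $(\alpha,\beta)=(1/(n-2),0)$.

In both cases a pair is absent from a given replicate with probability $1-2/n$, and from both replicates with probability $1-3/n$. The data therefore have the same law. However, $B_\infty(v)$ converges locally to Poisson branching processes with means $4\bar\mu(\infty)$ and $\bar\mu(\infty)$, so the mean attack rates have different limits.

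## 5 Discussion

Under our assumptions, one number determines whether noisy contact data can support uniformly consistent estimation of the epidemic curve. That number can be computed before the data are collected, so Corollary 2 also tells us how many replicates a study needs asymptotically.

The analysis of $\hat F$ uses only that the weight $(1-\rho)^k$ is bounded by one. It therefore applies to other functions of $k=|B_t(v)|$. For example, take $D_u=t=\infty$ and weight $1/k$. This estimates the number of connected components of any graph with expected error $O(n\Lambda/\log n)$. Under vertex sampling, by contrast, a single hub can force an error of order $n$ (Klusowski and Wu, 2020).

Our results concern statistical limits. The constants are conservative, the estimator sums over $n^{O(K)}$ vertex configurations, and we make no claim about performance on small networks. When $p\to0$, we identify the threshold but do not prove a matching rate. Epidemics from a single seed and dependent edge errors are not covered.

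## Appendix A. Expansion of the epidemic curve and an influence bound

Fix $t$ and $K\ge1$.

### A.1 Histories

A *history* $\ell$ rooted at $v$ consists of:

- distinct vertices $v_1=v,\dots,v_k$, with $k=k(\ell)\le K$;
- times $0=s_{v_1}<\dots<s_{v_k}\le t$;
- for each $j\ge2$, a parent of $v_j$ among $v_1,\dots,v_{j-1}$.

Set $s_u=t$ for unlisted $u$. Let $T_\ell$ be the set of child–parent pairs, and let $M_\ell$ be the set of all other pairs containing a listed vertex. Then $|T_\ell|\le K-1$ and $|M_\ell|\le Kn$. Write each such pair as $e=\{u,w\}$, where $w$ is listed and $u$ is later or unlisted. Put
$$a_e=\mu_u'(s_u-s_w)\quad(e\in T_\ell),\qquad m_e=\mu_u(s_u-s_w)\in[0,p]\quad(e\in M_\ell).$$

When $|B_t(v)|\le K$, list its vertices by distance to $v$, and let each parent be the next vertex on the shortest path. This history is almost surely unique, because finite delays have densities. By Dijkstra's algorithm, it equals $\ell$ exactly when $\tau_{uw}=s_u-s_w$ on $T_\ell$ and the inequality $\tau_{uw}\le s_u-s_w$ fails on $M_\ell$. Only one orientation of each pair is involved. Given the periods, the history therefore has density
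$$P_\ell(\xi)=\prod_{e\in T_\ell}\xi_ea_e\prod_{e\in M_\ell}(1-\xi_em_e).$$

Let $\mathsf S_v$ denote summation over vertex lists and parents rooted at $v$, integration over times, and expectation over periods. For weights in $[0,1/p]$,
$$\mathsf S_v[P_\ell(\xi)]=\mathbb P_\xi(|B_t(v)|\le K)\le1,\tag{A.1}$$
and
$$F(\xi)=\frac1n\sum_v\mathsf S_v\big[(1-\rho)^{k(\ell)}P_\ell(\xi)\big].\tag{A.2}$$
Formula (A.2) defines a multilinear polynomial for all complex weights.

### A.2 The influence of one pair

In this subsection the weights lie in $[0,1/(2p)]$, and $\xi_{vv}=0$. For a vertex set $S$, let $\Phi(S)$ be the probability that the random graph on $S$ with independent edges of probabilities $p\xi_e$ is connected.

We use a standard fact. Suppose arcs are independent and the two orientations of each pair have the same probability. Then all vertices reach a given root with the same probability that the corresponding undirected graph is connected. Indeed, exploration from the root tests at most one orientation of each pair.

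For $y\notin S$, let $\pi_y(S)=\mathbb P_\xi(\tau_{yw}\le1\text{ for some }w\in S)$ if $|S|\ge2$, and let $\pi_y(S)=0$ if $|S|=1$. Put
$$\Psi(S)=\exp\Big\{-\frac14\sum_{y\notin S}\pi_y(S)\Big\}.$$

**Lemma 1.** For every vertex $b$,
$$\sum_{S\ni b,\ |S|\le K}\Phi(S)\Psi(S)\le(20/c_0^2)^K.$$

*Proof.* Declare vertices active independently with probability $1/5$. Draw an arc $y\to w$ if $y$ is active and $\tau_{yw}\le1$. Let $|S|\ge2$. Since $e^{-\pi/4}\le1-\pi/5$ on $[0,1]$, the probability that no arc enters $S$ is at least $\Psi(S)$.

Assumption 2 gives $\mathbb P\{\mu_y(1)\ge c_0p/2\}\ge c_0/2$. So with probability at least $(c_0/10)^{|S|-1}$, every vertex of $S\setminus\{b\}$ is active and satisfies this inequality. Given this, its arcs have probabilities at least $(c_0/2)p\xi_e$. Thinning a connected graph with retention probability $c_0/2$ keeps a chosen spanning tree with probability $(c_0/2)^{|S|-1}$. Hence all of $S$ reaches $b$ within $S$ with probability at least $(c_0^2/20)^{|S|-1}\Phi(S)$.

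The two events are independent, and together they say that $S$ is exactly the set of vertices reaching $b$. Their intersections are therefore disjoint for different $S$. Adding the singleton term bounds the sum by $1+(20/c_0^2)^{K-1}$. ∎

Let $r_e(\ell)$ equal $1$ if $e\in T_\ell$, $m_e/p$ if $e\in M_\ell$, and $0$ otherwise.

**Lemma 2.** For every pair $e$,
$$\sum_v\mathsf S_v[r_e(\ell)P_\ell(\xi)]\le\Gamma^K.$$

*Proof.* **Reduction to paths.** Write $e=\{u,w\}$, and consider histories in which $w$ is listed and $u$ is later or unlisted. The other order is symmetric. Introduce an extra delay $\tau'$, conditionally independent of the others, with $\mathbb P(\tau'\le s\mid\text{periods})=\mu_u(s)/p$. For these histories,
$$r_e\le\mathbf 1\{\tau_{uw}\le t-s_w\}+\mu_u(t-s_w)/p.$$
The second term is the conditional probability that $\tau'\le t-s_w$.

Give the arc $u\to w$ one of the delays $\tau_{uw}$ or $\tau'$. Let $\mathcal E_v$ be the event that $|B_t(v)|\le K$ and some simple path $u\to w\to\dots\to v$ has total delay at most $t$. Here $B_t(v)$ is always defined by the original delays. There are two orders and two choices of delay, so it suffices to show $\sum_v\mathbb P(\mathcal E_v)\le\Gamma^K/4$.

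**Splitting the path.** Let $h\ge0$ be the largest integer, smaller than the number of arcs, such that the first $h$ arcs have total delay at most one. Write the path as
$$u=b_{h+1}\to b_h\to\dots\to b_0\to\dots\to v,\qquad b_h=w.$$
Let $\tau_i$ be the delay on $b_{i+1}\to b_i$. Let $S$ be the set of path vertices from $b_0$ to $v$, and put $U=S\cup\{b_1,\dots,b_{h+1}\}$. Then $|U|\le K+1$ and $\tau_1+\dots+\tau_h\le1$. If $|S|\ge2$, maximality gives $\tau_0+\dots+\tau_h>1$.

It follows that a vertex $y\notin U$ belongs to $B_t(v)$ if either

(a) $|S|\ge2$ and $\tau_{yw'}\le1$ for some $w'\in S$, or

(b) $\tau_{yb_i}\le\tau_i$ for some $1\le i\le h$.

Let $N$ count the vertices $y\notin U$ satisfying (a) or (b). Then $\mathcal E_v$ implies that, for some $h$, $b_0,\dots,b_{h-1}$ and $S$:

1. all of $S$ reaches $v$ within $S$ along finite delays;
2. $\tau_0,\dots,\tau_h$ are finite and $\tau_1+\dots+\tau_h\le1$;
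3. $N\le K$.

**Probability for a fixed choice.** Event 1 involves only arcs out of $S$, and has probability at most $\Phi(S)$. The $\tau_i$ have distinct sources in $U\setminus S$, so they are independent of each other and of event 1. On $[0,\infty)$, the law of $\tau_i$ is $\xi_{b_ib_{i+1}}\,d\bar\mu$ for $i<h$, and that of $\tau_h$ is at most $d\bar\mu/p$.

Condition on the periods and outgoing delays of $U$, with event 2 holding. The vertices outside $U$ then contribute independently to $N$. Since $\mu_y(s)\le\theta s$,
$$\Sigma_y:=\sum_{i=1}^h\xi_{yb_i}\mu_y(\tau_i)\le\frac{\theta}{2p}\le\frac1{2c_0}.$$
Hence $1-e^{-\Sigma_y}\ge\Sigma_y/(1+\Sigma_y)\ge c_0\Sigma_y/2$, and (b) has probability at least
$$\tilde\pi_y:=\frac{c_0}2\sum_{i=1}^h\xi_{yb_i}\bar\mu(\tau_i)\le1.$$
So $y$ is counted with probability at least $(\pi_y(S)+\tilde\pi_y)/2$. Put $d_b=\sum_y\xi_{yb}$. Using $\mathbb P(N\le K)\le e^K\mathbb Ee^{-N}$ and $|U|\le K+1$, the conditional probability of event 3 is at most
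$$\exp\Big\{K-\frac14\sum_{y\notin U}(\pi_y(S)+\tilde\pi_y)\Big\}\le e^{2K}\Psi(S)\prod_{i=1}^he^{-c_0d_{b_i}\bar\mu(\tau_i)/8}.$$

Now integrate over the $\tau_i$. For $\tau_0$ use $\int d\bar\mu\le p$, which cancels the factor $1/p$ in the law of $\tau_h$. For the others use $\int e^{-a\bar\mu}\,d\bar\mu\le1/a$. Events 1–3 have joint probability at most
$$e^{2K}\,\Phi(S)\Psi(S)\prod_{i=1}^h\frac{8\,\xi_{b_{i-1}b_i}}{c_0\,d_{b_i}},$$
where $0/0=0$.

**Summation.** For fixed $b_0$, Lemma 1 bounds the sum of $\Phi(S)\Psi(S)$ over $S$ and $v\in S$ by $K(20/c_0^2)^K$. Next sum over $b_0,b_1,\dots,b_{h-1}$, in that order. Each sum cancels one denominator $d_{b_i}$, leaving at most $(8/c_0)^h$. Finally, sum over $h<K$:
$$\sum_v\mathbb P(\mathcal E_v)\le Ke^{2K}(160/c_0^3)^K\le\Gamma^K/4.\qquad∎$$

## Appendix B. Proofs of the upper bounds

For $z\in\mathbb C$ and $r\in[0,1]$, we have $|1-zr|^2\le1-2r(\operatorname{Re}z-|z|^2/2)$. With $z=1/\omega$, this gives
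$$|1-zr|\le1-(\operatorname{Re}\omega-\tfrac12)|z|^2r.\tag{B.1}$$

**Lemma 3.** Under the hypotheses of Theorem 3, if $K\ge1$ and $\operatorname{Re}\omega=8\lambda$, then
$$\mathbb E|F(X/\omega)-F(x/\omega)|^2\le n^{-1}(\Gamma e^{\lambda})^K|\omega|^{2K-2}.$$

*Proof.* Put $z=1/\omega$ and $\gamma=4\lambda|z|^2$. Then $\gamma\le|z|/2\le1/16$ and $2|z|/\gamma\le|\omega|$. By (B.1),
$$|1-zr|\le1-\tfrac32\gamma r,\qquad0\le r\le1.\tag{B.2}$$
For a set $H$ of pairs, let $\partial_H$ be the mixed derivative in those coordinates. By multilinearity and independence,
$$\mathbb E|F(zX)-F(zx)|^2=\sum_{H\ne\emptyset}|(\partial_HF)(zx)|^2\prod_{e\in H}|z|^2\sigma_e^2.\tag{B.3}$$
We bound one factor $|\partial_HF|$ uniformly and sum the other.

**Uniform bound.** Fix $H$ and $e_0\in H$. Set $\xi_e=1/(2p)$ on $H$ and $\xi_e=\gamma x_e$ elsewhere. The factors of $|(\partial_HP_\ell)(zx)|$ satisfy
$$\begin{aligned}
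a_e&=2p\,\xi_ea_e, &&e\in T_\ell\cap H,\\
m_e&\le2p\,(m_e/p)(1-\xi_em_e), &&e\in M_\ell\cap H,\\
|z|x_ea_e&\le|\omega|\,\xi_ea_e, &&e\in T_\ell\setminus H,\\
|1-zx_em_e|&\le1-\xi_em_e, &&e\in M_\ell\setminus H.
\end{aligned}$$
The derivative vanishes unless $H\subseteq T_\ell\cup M_\ell$. Therefore
$$|(\partial_HP_\ell)(zx)|\le(2p)^{|H|}|\omega|^{K-1}r_{e_0}(\ell)P_\ell(\xi).$$
By (A.2) and Lemma 2,
$$|(\partial_HF)(zx)|\le n^{-1}(2p)^{|H|}|\omega|^{K-1}\Gamma^K.\tag{B.4}$$

**Weighted sum.** Put $\eta_e=2p|z|^2\sigma_e^2$ and $\varepsilon=\lambda/(32np)$. By (4.1), $\eta_e\le\gamma x_e/2+\varepsilon$. Let $\xi'_e=\gamma x_e+\varepsilon$. Since $K\ge1$ forces $\lambda\le n$, we have $p\xi'_e\le1/2$. Now
$$\sum_H|(\partial_HP_\ell)(zx)|\prod_{e\in H}\eta_e=\prod_{e\in T_\ell}a_e(|z|x_e+\eta_e)\prod_{e\in M_\ell}\big(|1-zx_em_e|+\eta_em_e\big).$$
Each factor in the first product is at most $|\omega|\xi'_ea_e$. By (B.2), each factor in the second is at most
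$$1-\xi'_em_e+2\varepsilon m_e\le(1-\xi'_em_e)(1+4\varepsilon p).$$
Using $|M_\ell|\le Kn$ and (A.1),
$$\sum_H|(\partial_HF)(zx)|\prod_{e\in H}\eta_e\le|\omega|^{K-1}e^{K\lambda/8}.\tag{B.5}$$
Substituting (B.4) and (B.5) into (B.3) proves the lemma. ∎

### B.1 Proof of Theorem 3

The bound is trivial if $K=0$, so let $K\ge1$. By definition,
$$0\le1-Z_t(x)-F(x)\le e^{-\rho K}.\tag{B.6}$$

For an integer $m\ge1$, the function $\omega^{-m}(\omega-1)^{-1}$ is the Laplace transform of $s\mapsto\sum_{j\ge m}s^j/j!$. Laplace inversion at $s=12K$, applied to each homogeneous part, gives
$$\hat F=\frac1{2\pi i}\int_{\operatorname{Re}\omega=8\lambda}F(X/\omega)\,\frac{e^{12K(\omega-1)}}{\omega^K(\omega-1)}\,d\omega.\tag{B.7}$$
By multilinearity, $\mathbb E\hat F$ is the same integral with $x$ in place of $X$.

**Variance.** Lemma 3 and Minkowski's inequality give
$$\sqrt{\operatorname{Var}\hat F}\le\frac{(\Gamma e^\lambda)^{K/2}e^{96K\lambda}}{2\pi\sqrt n}\int_{\mathbb R}\frac{ds}{49+s^2}\le n^{-1/2}e^{97K(\lambda+\log\Gamma)}\le n^{-1/4}.$$

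**Bias.** Move the line of integration for $\mathbb E\hat F$ to $\operatorname{Re}\omega=3/4$. The integrand is $O(|\omega|^{-2})$ in the strip. Its only pole there is at $\omega=1$, with residue $F(x)$.

On the new line, put $\gamma=1/(4|\omega|^2)\le4/9$. By (B.1),
$$|P_\ell(x/\omega)|\le(4|\omega|)^{K-1}P_\ell(\gamma x).$$
So $|F(x/\omega)|\le(4|\omega|)^{K-1}$ by (A.1), and
$$|\mathbb E\hat F-F(x)|\le\frac{4^{K-1}e^{-3K}}{2\pi}\int_{\mathbb R}\frac{ds}{1/16+s^2}\le e^{-K}.$$
Add these two bounds to (B.6). Truncation to $[0,1]$ cannot increase the error. ∎

### B.2 Proof of Theorem 1

If $\Lambda=\log n$, the bound is trivial for large $C$. Otherwise (2.2) gives $1/I(\delta_0)\le\Lambda^3/(np^2)$.

The score $(q_1-q_0)/q_{\delta_0}$ has mean zero and second moment $I(\delta_0)$ under $q_{\delta_0}$. Its means under $Q_1$ and $Q_0$ differ by $I(\delta_0)$. So the variable in (4.2) has mean $A_e$, and
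$$(1-\delta_0)\operatorname{Var}_{Q_0}X_e+\delta_0\operatorname{Var}_{Q_1}X_e\le1/I(\delta_0).$$
Since $\delta_0\le1/\log n\le1/2$, the variance is at most $2\Lambda^3/(np^2)$ on non-edges and $\Lambda/p$ on edges. Thus (4.1) holds with $\lambda=2\Lambda$. Theorem 3 applies, with $K\ge c\log n/\Lambda-1$. ∎

## Appendix C. Proof of the lower bounds

We use moment matching, as in Lepski et al. (1999) and Cai and Low (2011). To obtain the rate, we take a tensor power of the matching measure along a chain of transmission.

Put $\bar p=\bar\mu(\infty)\ge c_0p$, $m=\lfloor n/2\rfloor$ and $\delta_0=\Lambda^2/(np)\le1/2$. If $\Lambda>1$, Definition 2 and continuity give $\Lambda^3I(\delta_0)\le np^2$. Hence
$$m\delta_0^2I(\delta_0)\le\Lambda/2.\tag{C.1}$$

**Lemma 4.** Fix $b\ge4$ and let $k=\lceil b\Lambda\rceil$. There are $\epsilon\in(0,1)$ and $\Lambda_*>1$, depending only on $b$ and $c_0$, with the following property. If $\Lambda\ge\Lambda_*$, there is a signed measure $\nu$ on $[0,2\delta_0]$ that annihilates all polynomials of degree below $k$, such that $|\nu|$ is a probability measure and
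$$\int e^{-m\bar p\delta}\,d\nu(\delta)\ge\epsilon.$$

*Proof.* Let $f(s)=e^{-s}$ on $[0,M]$, where $M=2m\bar p\delta_0\ge c_0\Lambda^2/2$. By the Hahn–Banach and Riesz theorems, it suffices to show $\|f-P\|_\infty\ge\epsilon$ for every polynomial $P$ of degree $d\le b\Lambda$. We may assume $\|P\|_\infty\le2$.

V. A. Markov's inequality gives $\|P^{(r)}\|_\infty\le d^{2r}\|P\|_\infty/r!$ for polynomials of degree $d$ on $[-1,1]$ (Borwein and Erdélyi, 1995, Section 5.2). After rescaling to $[0,M]$,
$$\|P^{(r)}\|_\infty\le2(4b^2/c_0)^r/r!.$$
Choose $r$ so that this is at most $\frac12(1-e^{-1})^r$. Choose $\Lambda_*$ so that $M\ge r$.

Consider $r$th differences at zero with unit step. That of $f$ has modulus $(1-e^{-1})^r$, while that of $P$ has modulus at most $\|P^{(r)}\|_\infty$. Hence $2^r\|f-P\|_\infty\ge\frac12(1-e^{-1})^r$. ∎

### C.1 Proof of Theorem 2

Take $b,k,\epsilon,\nu$ from Lemma 4. In this proof, set
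$$K=\Big\lceil\frac{4\log n}{b\Lambda}\Big\rceil,\qquad\Delta=\tfrac14\{(1-\rho)\epsilon\}^K\bar p^{\,K-1}.$$
We show that the risk is at least $\Delta/10$ whenever $\Lambda\ge\Lambda_*$ and $\Delta\ge n^{-1/4}/4$.

**Two priors.** Call $m$ of the vertices sources. Partition them into cliques of sizes between $g$ and $2g$, where $g=1+\lceil3\log n/(\rho\bar p)\rceil$. Assumption 3 ensures $g\le m$. Arrange the other vertices into $N=\lfloor(n-m)/K\rfloor$ disjoint paths of $K$ vertices, leaving the rest isolated.

Since $\nu$ has total mass zero,
$$\Pi_\pm=|\nu|^{\otimes K}\pm\nu^{\otimes K}$$
are probability measures. Under the prior with sign $\pm$, draw $(\delta_1,\dots,\delta_K)$ from $\Pi_\pm$ independently for each path. Join its $i$th vertex to each source independently with probability $\delta_i$.

Given all the $\delta_i$, each vertex has at most $2n\delta_0\le2p^{-1}\log^2n$ random edges in expectation. By Chernoff's bound, the maximum degree is at most $5p^{-1}\log^2n$ with probability $1-o(1)$.

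**The data laws are close.** Given $\delta_i=\delta$, the observations between a path vertex and the sources have density $q_\delta^{\otimes m}$. Apply Cauchy–Schwarz with reference density $q_{\delta_0}^{\otimes m}$, and use (C.1):
$$\begin{aligned}
\Big\|\int q_\delta^{\otimes m}\,d\nu\Big\|_1^2
&\le\iint\{1+(\delta-\delta_0)(\delta'-\delta_0)I(\delta_0)\}^m\,d\nu(\delta)\,d\nu(\delta')\\
&=\sum_{j\ge k}\binom mjI(\delta_0)^j\Big\{\int(\delta-\delta_0)^j\,d\nu\Big\}^2\\
&\le\sum_{j\ge k}\frac{(\Lambda/2)^j}{j!}\le e^{-2k+e^2\Lambda/2}\le e^{-k}.
\end{aligned}$$
Since $\Pi_+-\Pi_-=2\nu^{\otimes K}$, the two laws for one path are within total variation $e^{-kK/2}\le n^{-2}$. All pairs other than source–path pairs have the same law under both priors. The full data laws are therefore within total variation $1/n$.

**The attack rates are separated.** Let $Z^0(G)$ be the attack rate when all sources are made seeds. A source avoids infectious contact from the seeds in its clique with probability at most $(1-\rho\bar p)^{g-1}\le n^{-3}$. Hence $|Z^0(G)-Z_\infty(G)|\le n^{-2}$.

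When all sources are seeds, let $W\in[0,K]$ be the expected number of vertices of a given path that escape infection, given $G$. Then $1-Z^0(G)$ is a constant plus $n^{-1}$ times a sum of $N$ independent copies of $W$. Its variance under either prior is at most $K/n$.

Let $V_i$ be the set of path vertices that reach the $i$th vertex along the path. That vertex escapes exactly when $V_i$ contains no seed and receives no transmission from a source. Therefore
$$\mathbb E[W\mid\delta_1,\dots,\delta_K]=\sum_{i=1}^K\sum_V\mathbb P(V_i=V)(1-\rho)^{|V|}\Big\{\mathbb E\prod_{j\in V}\big(1-\delta_j\mu_u(\infty)\big)\Big\}^m.$$
Every term in which $V$ omits a vertex integrates to zero against $\nu^{\otimes K}$. For the whole path, $\mathbb P(V_i=V)=\bar p^{\,K-1}$.

Put $\Sigma=\sum_j\delta_j\le2K\delta_0$. For the whole path, both the expression in braces and $e^{-\bar p\Sigma}$ lie between $1-\bar p\Sigma$ and $1-\bar p\Sigma+p^2\Sigma^2/2$. Their $m$th powers thus differ by at most $K^2\Lambda^4/n$. It follows that
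$$\mathbb E_+W-\mathbb E_-W\ge2K(1-\rho)^K\bar p^{\,K-1}\big(\epsilon^K-K^2\Lambda^4/n\big)\ge4K\Delta.$$
The last step uses $\epsilon^K\ge4\Delta\ge n^{-1/4}$ and $K,\Lambda=O(\log n)$. Since $NK\ge n/4$, the two prior means of $Z^0$ differ by at least $\Delta$.

**Conclusion.** By Chebyshev's inequality, $Z_\infty(G)$ is within $\Delta/4$ of the corresponding prior mean of $Z^0$ with probability $1-o(1)$. On that event, an estimate with error below $\Delta/4$ identifies the prior. Every test between the priors has average error probability at least $1/2-o(1)$. So every estimator has risk at least $\Delta/10$ at some graph satisfying the degree bound.

For (i), take $b=4/\eta$. Then $K=1$, and $\Delta=(1-\rho)\epsilon/4$ is a constant.

For (ii), take $b=4$, so that $K\le2\log n/\Lambda$. Choose
$$C\ge\max\Big\{\frac{\Lambda_*}4,\ 2\log\frac1{(1-\rho)\epsilon c_0p_0}\Big\}.$$
If $\Lambda\ge4C$, then $\Delta\ge n^{-C/\Lambda}/4\ge n^{-1/4}/4$, as required. ∎

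## Appendix D. Proof of Corollary 2

Only arguments $\delta\le1/\log n$ occur in (2.2).

(i) Here $I(\delta)=\phi^2/\{a(1-a)\}$ with $a=\alpha+\phi\delta$, and $1-a\asymp1$. Hence
$$\frac{np^2}{I(\lambda^2/(np))}\asymp\frac{np^2\alpha}{\phi^2}+\frac{p\lambda^2}{\phi}.$$
Comparing this with $\lambda^3$ gives the stated order of $\Lambda$.

(ii) The outcome in which all replicates report an edge contributes at least $\phi_0^{2J}/(\alpha^J+\delta)$ to $I(\delta)$. Conversely, every outcome has $q_0\ge(\phi_0\alpha)^J$, and
$$\frac{(q_1-q_0)^2}{q_\delta}\le2q_0+q_1\min\{2/q_0,\ 1/\delta\}.$$
Summing over outcomes shows $I(\delta)\asymp1/(\alpha^J+\delta)$. So (2.2) compares $\lambda^3$ with a quantity of order $np^2\alpha^J+p\lambda^2$, which gives the stated order.

The consistency statements follow from Corollary 1. ∎

## Appendix E. Proof of the theorem for unknown error rates

**Lemma 5.** Suppose $x_e\in[1-\epsilon_1,1]$ on the edges of $G$ and $x_e\in[0,\epsilon_0]$ on the non-edges, where $\epsilon_0,\epsilon_1\le1$. Then
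$$|Z_t(x)-Z_t(G)|\le(\epsilon_1+np\epsilon_0)/\rho.$$

*Proof.* Put $x^-_e=x_eA_e$. By monotonicity, $Z_t(x^-)\le\min\{Z_t(G),Z_t(x)\}$. In any of these models, list the vertices of $B_\infty(v)$ by distance to $v$, stopping at the first seed if there is one. Seeds are independent of delays, so the list has expected length at most $1/\rho$.

The model $x^-$ arises from $G$ by deleting arcs independently, each with probability at most $\epsilon_1$. The path that infects $v$ in $G$ lies within the list. Hence $Z_t(G)-Z_t(x^-)\le\epsilon_1/\rho$.

The model $x$ arises from $x^-$ by adding arcs on non-edges. The infection time of $v$ changes only if an added arc of finite delay enters the list for $x^-$. Given the periods and that list, this has probability at most $np\epsilon_0$ per listed vertex. Hence $Z_t(x)-Z_t(x^-)\le np\epsilon_0/\rho$. ∎

### E.1 Proof of Theorem 4

The estimator below takes values in $[0,1]$. If $np^2\alpha^J>\log^3n$, then $\Lambda\asymp\log n$ and the bound is trivial. Otherwise,
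$$p\alpha\le n^{-1/J}\log n,\qquad\Lambda\asymp1+(np^2\alpha^J)^{1/3}.$$
Let $\delta\le1/2$ be the edge density of $G$. Put $\epsilon=n^{-1/(10J)}$ and $\delta_*=\epsilon/(np)$.

**Moments.** As in Chang et al. (2022), we use three moments. For $i=1,2,3$, let $\hat m_i$ be the average of $\tilde A^{(1)}_e\cdots\tilde A^{(i)}_e$ over all pairs. Its mean is $m_i=(1-\delta)\alpha^i+\delta(\alpha+\phi)^i$, and its variance is at most $m_i/\binom n2$. Define
$$\begin{aligned}
V&=m_2-m_1^2=\delta(1-\delta)\phi^2,\\
U&=m_3-3m_1m_2+2m_1^3=(1-2\delta)\phi V.
\end{aligned}$$
Then $\phi_0^2\delta/2\le V\le\delta$. When $\delta>0$,
$$\phi=\sqrt{(U/V)^2+4V},\qquad\alpha=m_1-\frac{2V}{\phi+U/V}.\tag{E.1}$$
The last denominator equals $2(1-\delta)\phi\ge\phi_0$. Hats will denote plug-in versions of these quantities.

By Chebyshev's inequality, with probability at least $1-3\epsilon^2$,
$$|\hat m_i-m_i|\le\epsilon^{-1}\Big\{m_i\Big/\binom n2\Big\}^{1/2},\qquad i=1,2,3.$$
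We work on this event. Since $m_1\le\alpha+\delta$ and $m_3\le m_2\le\alpha^2+\delta$,
$$|\hat V-V|+|\hat U-U|\le C\zeta,\qquad\zeta=\frac{\alpha+\sqrt\delta}{\epsilon n}.$$
Moreover,
$$\frac{\zeta}{\max\{\delta,\delta_*\}}\le\frac{p\alpha}{\epsilon^2}+\frac1{\epsilon^{3/2}\sqrt n}=o(\epsilon).\tag{E.2}$$

**Nearly empty graphs.** If $\hat V\le\delta_*$, output $\hat Z_t=\rho$. By (E.2), $\delta\le C\delta_*$. A vertex that is not a seed can be infected only through an incoming transmission. Hence $0\le Z_t(G)-\rho\le np\delta\le C\epsilon$.

**Other graphs.** If $\hat V>\delta_*$, then (E.2) gives $\delta\ge\delta_*/2$. By (E.1),
$$\hat\phi-\phi=O(\zeta/\delta)=o(\epsilon),\qquad\hat\alpha-\alpha=O\big(1/(\epsilon n)\big)=o(n^{-1/2}).$$
Round these estimates to
$$a=n^{-1/2}\big(\lfloor n^{1/2}\hat\alpha\rfloor-1\big),\qquad g=\epsilon\big(\lceil\hat\phi/\epsilon\rceil+1\big).$$
For a sufficiently large constant $C_1=C_1(J,\phi_0)$, run Algorithm 1 with
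$$X_e=\prod_{j=1}^J\frac{\tilde A_e^{(j)}-a}{g},\qquad\lambda=C_1\big\{1+(np^2|a|^J)^{1/3}\big\}.$$

On our event, $(a,g)$ is one of at most 16 deterministic grid points satisfying
$$0\le\alpha-a\le3n^{-1/2},\qquad\epsilon/2\le g-\phi\le3\epsilon.$$
Fix one such point, and consider the resulting $X_e$ without conditioning. They are independent.

- On edges, the mean is $\{(\phi+\alpha-a)/g\}^J\in[1-C\epsilon,1]$, and the variance is at most $C$.
- On non-edges, the mean is $\{(\alpha-a)/g\}^J\in[0,Cn^{-3/2}]$, and the variance is at most $C(\alpha+9/n)^J\le C'(|a|^J+n^{-3/2})$.

Thus (4.1) holds, and $\lambda\le C\Lambda$. By Theorem 3 and Lemma 5, the estimator at this grid point has expected error at most $Cn^{-c/\Lambda}+C\epsilon$.

On our event, the error at the selected grid point is at most the sum of the errors at all of these points. The complementary event contributes at most $3\epsilon^2$. Finally, $\epsilon\le n^{-c/\Lambda}$ for $c\le1/(10J)$. ∎
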